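# Maximal ε-Premonotone Operators on ℝⁿ are Bounded Perturbations of Semimonotone Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem and Sosa conjectured that every maximal premonotone operator on $\mathbb R^n$ contains a maximal monotone one. We prove a structure theorem which replaces this conjecture in all finite dimensions when the premonotonicity function is a constant $\varepsilon>0$. For every $\theta\in(0,1)$, each maximal $\varepsilon$-premonotone operator has the same domain as a maximal $\theta$-semimonotone operator, and at every point of this domain their values are at Hausdorff distance at most $C\theta^{-3}\varepsilon$, where $C$ depends only on $n$. For $n\ge2$, any such bound must grow at least like $\theta^{-1}$, and the conjecture itself fails. We also prove that if $F$ is a continuous $\varepsilon$-premonotone map and $\lambda>0$, then $F+\lambda I$ is uniformly within $C\varepsilon$ of a homeomorphism of $\mathbb R^n$.

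*Keywords:* Premonotone operators, semimonotone operators, Minty's Theorem, Lipschitz selections.

*Mathematics Subject Classification:* 47H05, 47H04, 49J53.

## 1. Introduction

A point-to-set operator $T:\mathbb R^n\to\mathcal P(\mathbb R^n)$, which we identify with its graph, is *monotone* if $\langle u-v,x-y\rangle\ge0$ for all $(x,u),(y,v)\in T$. Minty's Theorem [14] makes two assertions about a maximal monotone $T$: the operator $I+T$ is onto, and its inverse is point-to-point and nonexpansive. If $T$ is a continuous map, $I+T$ is therefore a homeomorphism.

Two relaxations of monotonicity concern us. The first one is due to Iusem, Kassay and Sosa [9]. For $\sigma:\mathbb R^n\to\mathbb R_+$, the operator $T$ is *$\sigma$-premonotone* if

$$\langle u-v,x-y\rangle\ge-\sigma(x)\,|x-y|\qquad\forall (x,u),(y,v)\in T. \tag{1}$$

It is *maximal $\sigma$-premonotone* if it has no proper extension satisfying (1) with the same $\sigma$. It is then also maximal premonotone in the sense of [2]. The case of a constant $\sigma=\varepsilon$ appears in [11] under the name $\varepsilon$-monotonicity. It includes the operators which are monotone outside a bounded set considered in [2, Theorem 2.2].

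The second relaxation is due to Gárciga Otero and Iusem [8]. For $\theta\in(0,1)$, an operator $S$ is *$\theta$-semimonotone* if

$$\langle u-v,x-y\rangle\ge-\frac\theta2\left(|x-y|^2+|u-v|^2\right)\qquad\forall (x,u),(y,v)\in S. \tag{2}$$

Unlike (1), this condition forces $(I+S)^{-1}$ to be point-to-point and Lipschitz continuous.

The surjectivity part of Minty's Theorem was extended to premonotone operators, under suitable assumptions, in [9]. Iusem and Sosa [10] conjectured that every maximal premonotone operator contains a maximal monotone one. This would supply the second part as well, in the form of a nonexpansive selection of $(I+T)^{-1}$. Alizadeh, Iusem and Sosa [2] dealt with the case $n=1$, using the order of the real line. Here we determine what holds in higher dimensions.

We call an operator a *cusco* if it is locally bounded, its graph is closed, and all its values are nonempty and convex. Continuous maps are cuscos. So are maximal premonotone operators with closed graph and domain $\mathbb R^n$ (see [1, 2]). Throughout, $C$ and $c$ denote positive constants which depend only on $n$ and may change from line to line, and $d_H$ is the Hausdorff distance.

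Section 2 contains preliminary facts. In Section 3 we prove a selection theorem. We deduce that, if $T$ is a $\sigma$-premonotone cusco with $\sigma$ continuous and positive, then $p\in x+T(x)$ can be solved with residual at most $C\sigma(x)$ by a locally Lipschitz function of $p$. Section 4 contains our main result: if $T$ is maximal $\varepsilon$-premonotone, or is an $\varepsilon$-premonotone cusco, then for every $\theta\in(0,1)$ there is a maximal $\theta$-semimonotone operator $S$ with

$$\operatorname{dom}S=\operatorname{dom}T,\qquad d_H(S(x),T(x))\le C\theta^{-3}\varepsilon\quad\forall x\in\operatorname{dom}T. \tag{3}$$

In Section 5 we show that $F+\lambda I$ is within $C\varepsilon$ of a homeomorphism whenever $F$ is continuous and $\varepsilon$-premonotone and $\lambda>0$. In Section 6 we show that, for $n\ge2$, neither term in the right hand side of (2) can be omitted from the main result. In particular, the conjecture fails in its literal form.

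The difficulty in (3) is that $S$ and $T$ are compared at the same point $x$. Smoothing the resolvent of $T$ produces a semimonotone operator with a nearby graph, but it displaces $x$, and where $T$ is steep or jumps a small displacement causes an arbitrarily large residual. Moreover, the sets of approximate solutions of $p\in x+T(x)$ need not be convex, so selection theorems for convex-valued maps do not apply to them.

## 2. Cuscos and maximality

We denote by $\mathbb B$ the closed unit ball and by $N_D$ the normal cone operator of a convex set $D$. From now on, $\sigma$ and $\varepsilon$ are positive.

Let $T$ be $\sigma$-premonotone and $G=I+T$. For $(x,g),(y,g')\in G$, (1) gives

$$\langle g-g',x-y\rangle\ge|x-y|^2-\sigma(x)|x-y|. \tag{4}$$

Consequently, for all $p,q\in\mathbb R^n$,

$$|x-y|\le|g-g'|+\sigma(x), \tag{5}$$

$$\langle(g-p)-(g'-q),x-y\rangle\ge-\sigma(x)|x-y|-\tfrac14|p-q|^2. \tag{6}$$

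Item (i) of the next lemma is classical, and the surjectivity in item (ii) goes back to [9].

**Lemma 2.1.** (i) *If $A$ is a cusco and $D$ is nonempty, compact and convex, then $A+N_D$ has a zero.*

(ii) *Let $T$ be a $\sigma$-premonotone cusco, $u_0\in T(0)$ and $D_p=(|p|+|u_0|+\sigma(0))\mathbb B$. Then $\langle g-p,\nu\rangle\ge0$ for all $x\in D_p$, $g\in G(x)$ and $\nu\in N_{D_p}(x)$. Moreover, $G$ is onto.*

**Proof.** (i) Let $\Pi_D$ be the projection onto $D$, and take $R$ with $A(D)\subset R\mathbb B$. Apply Kakutani's Theorem to $(x,u)\mapsto\{\Pi_D(x-u)\}\times A(x)$ on $D\times R\mathbb B$.

(ii) By (1), $\langle g-p,x\rangle\ge|x|\,(|x|-|u_0|-\sigma(0)-|p|)$, which vanishes on the boundary of $D_p$. This gives the inequality. By (i), we can choose $x,g,\nu$ with $g-p+\nu=0$, and the inequality forces $\nu=0$. □

The following variant of the Debrunner–Flor Theorem [4] reduces maximal operators to cuscos.

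**Lemma 2.2.** *Let $T$ be maximal $\varepsilon$-premonotone. For each $R>0$ there is an $\varepsilon$-premonotone cusco $T_R$ containing $T\cap(\mathbb R^n\times R\mathbb B)$. If $R_k\to\infty$ and $(x_k,u_k)\in T_{R_k}$ converges to $(x,u)$, then $(x,u)\in T$.*

**Proof.** By Zorn's Lemma, take $T_R$ maximal among the $\varepsilon$-premonotone subsets of $\mathbb R^n\times R\mathbb B$ which contain $T\cap(\mathbb R^n\times R\mathbb B)$. Maximality implies that $T_R$ is closed and has convex values.

Fix $x\in\mathbb R^n$ and finitely many $(x_i,u_i)\in T_R$. For convex weights $\mu_i$ and $\bar u=\sum\mu_iu_i\in R\mathbb B$,

$$\sum_i\mu_i\langle\bar u-u_i,x-x_i\rangle=\frac12\sum_{i,j}\mu_i\mu_j\langle u_i-u_j,x_i-x_j\rangle\ge-\varepsilon\sum_i\mu_i|x-x_i|.$$

By the minimax theorem, some $u\in R\mathbb B$ satisfies $\langle u-u_i,x-x_i\rangle\ge-\varepsilon|x-x_i|$ for all $i$. By compactness, a single $u$ works for all points of $T_R$, and then $u\in T_R(x)$. Hence $T_R$ is a cusco.

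Finally, each point of $T$ belongs to $T_{R_k}$ for large $k$. Thus the limit $(x,u)$ in the statement can be added to $T$ without violating (1), and so it belongs to $T$. □

## 3. Selections of approximate zeros

In this section we consider operators indexed by a set $P$, with a fixed $\sigma:\mathbb R^n\to(0,\infty)$.

**Definition 3.1.** Let $d$ be a pseudometric on $P$. A family of operators $(V_s)_{s\in P}$ is *$d$-admissible* if

$$\langle u-v,x-y\rangle\ge-\sigma(x)|x-y|-(\sigma(x)+|u|+|v|)\,d(s,t) \tag{7}$$

for all $s,t\in P$, $(x,u)\in V_s$ and $(y,v)\in V_t$.

The last term in (7) is modeled on Vladimirov's pseudo-distance between monotone operators [15].

We will cut the domains $n$ times by flat convex sets, until they become points. Each cut is transversal to a direction in which the nearby zeros are spread out, and this keeps its multiplier small. Inductions which gain one direction at each step occur in the work of Fefferman and Shvartsman on convex-valued maps [6], and in Perelman's stability theorem (see [12]). The cuts come from the next lemma, in whose proof $a$ is the classical Steiner point.

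**Lemma 3.2.** *One can assign to each nonempty compact convex $K\subset\mathbb R^n$ a nonempty compact convex set $E(K)$ so that:*

(i) *$E(K)$ is contained in a hyperplane;*

(ii) *$E(K)-K\supset c\,(\operatorname{diam}K)\,\mathbb B$;*

(iii) *$d_H(E(K),E(K'))\le C\,d_H(K,K')$, and $E(\{x\})=\{x\}$ for all $x$.*

**Proof.** Let $h$ be the support function of $K$, so that $\nabla h(y)\in K$ for almost all $y$. With $m$ the normalized Lebesgue measure on $\mathbb B$, put

$$a=\int\nabla h(y)\,dm(y),\qquad \Sigma=\int\nabla h(y)\,y^{\top}dm(y).$$

The divergence theorem gives

$$\int_{\mathbb B}\partial_ih=\int_{\partial\mathbb B}h\,y_i,\qquad\int_{\mathbb B}y_j\,\partial_ih=\int_{\partial\mathbb B}h\,y_iy_j-\delta_{ij}\int_{\mathbb B}h.$$

Hence $\Sigma$ is symmetric, and $a$ and $\Sigma$ are $C$-Lipschitz functions of $K$. By Euler's identity,

$$\operatorname{tr}\Sigma=\int h\,dm=\frac12\int(h(y)+h(-y))\,dm(y)\ge c\operatorname{diam}K.$$

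So the largest eigenvalue $\lambda$ of $\Sigma$ is at least $c\operatorname{diam}K$. Define $E(K)=a+(\lambda I-\Sigma)\mathbb B$. Items (i) and (iii) follow. For $v\in\mathbb B$,

$$a-\Sigma v=\int(1-\langle y,v\rangle)\nabla h(y)\,dm(y)\in K,$$

because the weight is nonnegative and has integral $1$. Therefore $\lambda v=[a+(\lambda I-\Sigma)v]-[a-\Sigma v]$ belongs to $E(K)-K$, which proves (ii). □

**Lemma 3.3.** *Let $V_s=A_s+N_{D_s}$ be a $d$-admissible family, where each $A_s$ is a cusco and each $D_s$ is nonempty, compact and convex. Then there are compact convex sets $E_s$, with $d_H(E_s,E_t)\le Cd(s,t)$, such that:*

(i) *$D_s'=D_s\cap E_s$ is nonempty, and $\dim D'_s\le\max\{\dim D_s-1,0\}$;*

(ii) *every $u'\in(A_s+N_{D_s'})(x)$ can be written as*

$$u'=u+\nu,\qquad u\in V_s(x),\quad\nu\in N_{E_s}(x),\quad|u|+|\nu|\le C(\sigma(x)+|u'|). \tag{8}$$

**Proof.** Choose a zero $z(s)$ of each $V_s$. By (7),

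$$\langle u,z(t)-x\rangle\le\sigma(x)|x-z(t)|+(\sigma(x)+|u|)\,d(s,t)\qquad\forall(x,u)\in V_s. \tag{9}$$

Take $x=\Pi_{D_s}(z(t))$ and $u=u_0+\tau(z(t)-x)$ with $u_0\in A_s(x)$. Letting $\tau\to\infty$, we get

$$\operatorname{dist}(z(t),D_s)\le d(s,t). \tag{10}$$

For a constant $\Lambda\ge1$, to be fixed below, define

$$\rho(s)=\sup_{t,t'\in P}\left\{|z(t)-z(t')|-\Lambda d(s,t)-\Lambda d(s,t')\right\}.$$

By (10), $0\le\rho(s)\le\operatorname{diam}D_s$. The function $\rho$ is $2\Lambda$-Lipschitz, and

$$|z(t)-z(s)|\le\rho(s)+\Lambda d(s,t). \tag{11}$$

Let $\mathcal M_s$ be the set of finitely supported probability measures $\mu$ on $P$ with $\Lambda\sum_t\mu_td(s,t)\le\rho(s)$. Let $K_s$ be the closure of the set of barycenters $\sum_t\mu_tz(t)$ with $\mu\in\mathcal M_s$. Then $K_s$ is convex, and (11) gives $z(s)\in K_s\subset z(s)+2\rho(s)\mathbb B$.

We claim that $\operatorname{diam}K_s\ge\rho(s)/2$. If $0<r<\rho(s)$, the triangle inequality provides $t$ with $|z(t)-z(s)|>r/2+\Lambda d(s,t)$. If $\Lambda d(s,t)\le\rho(s)$, then $z(t)\in K_s$. Otherwise, placing mass $\rho(s)/(\Lambda d(s,t))$ at $t$ and the rest at $s$ gives a point of $K_s$ at distance at least $\rho(s)$ from $z(s)$. The claim follows.

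Next we claim that $d_H(K_s,K_{s'})\le6\ell$, where $\ell=\Lambda d(s,s')$. We may assume that $\ell>0$. For $\mu\in\mathcal M_s$ we have $\Lambda\sum_t\mu_td(s',t)\le\rho(s')+3\ell$. Moving the fraction $\beta=3\ell/(\rho(s')+3\ell)$ of $\mu$ to $s'$ therefore produces an element of $\mathcal M_{s'}$. By (11), this displaces the barycenter by at most $\beta(2\rho(s')+3\ell)\le6\ell$. The claim follows by symmetry.

Put $E_s=E(K_s)$. By Lemma 3.2, $d_H(E_s,E_t)\le C\Lambda d(s,t)$, and

$$E_s\subset z(s)+C_1\rho(s)\mathbb B,\qquad E_s-K_s\supset c_1\rho(s)\mathbb B, \tag{12}$$

where $C_1$ and $c_1\in(0,1]$ depend on $n$ but not on $\Lambda$. We now fix $\Lambda=2/c_1$ and consider two cases.

If $\rho(s)=0$, then $D'_s=E_s=\{z(s)\}$, and (8) holds with $u=0$ and $\nu=u'$.

Suppose that $\rho=\rho(s)>0$. By (10), $K_s\subset D_s+(c_1\rho/2)\mathbb B$. Comparing support functions in (12), we get $E_s-D_s\supset(c_1\rho/2)\mathbb B$. Thus $D_s$ meets $E_s$ and does not lie in a hyperplane containing $E_s$, which proves (i).

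The same inclusion gives $N_{D'_s}=N_{D_s}+N_{E_s}$. Hence $u'=u+\nu$ with $u\in V_s(x)$ and $\nu\in N_{E_s}(x)$, and it remains to bound $\nu$. Since $x$ maximizes $\langle\nu,\cdot\rangle$ on $E_s$, (12) provides $k\in K_s$ with $\langle\nu,x-k\rangle\ge c_1\rho|\nu|$. Also, $|x-k|\le(C_1+2)\rho$. Averaging (9) with respect to measures in $\mathcal M_s$, using (11) and passing to the limit, we obtain

$$\langle u,k-x\rangle\le(C_1+2)\rho\,\sigma(x)+\frac{c_1\rho}2(\sigma(x)+|u|).$$

Now $\langle\nu,x-k\rangle=\langle u',x-k\rangle+\langle u,k-x\rangle$ and $|u|\le|u'|+|\nu|$. Therefore

$$c_1|\nu|\le(C_1+3)(\sigma(x)+|u'|)+\frac{c_1}2|\nu|,$$

and (8) follows. □

**Theorem 3.4.** *Let $d_0\le\dots\le d_{n+1}$ be pseudometrics on $P$. For $s\in P$, let $A_s$ be a cusco and $D_s$ a nonempty compact convex set. Assume that:*

(i) *the restrictions $A_s|_{D_s}$ form a $d_0$-admissible family, and $d_H(D_s,D_t)\le d_0(s,t)$;*

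(ii) *$\langle u,\nu\rangle\ge-\sigma(x)|\nu|$ for all $x\in D_s$, $u\in A_s(x)$ and $\nu\in N_{D_s}(x)$;*

(iii) *$\sigma(y)d_j(s,t)\le\sigma(x)d_{j+1}(s,t)$ for all $x\in D_s$, $y\in D_t$ and $0\le j\le n$.*

*Then there are points $z(s)\in D_s$ such that, for all $s,t\in P$,*

$$|z(s)-z(t)|\le Cd_{n+1}(s,t),\qquad\operatorname{dist}(0,A_s(z(s)))\le C\sigma(z(s)).$$

When $\sigma$ is constant, we take all the $d_j$ equal, and (iii) is automatic.

**Proof.** We begin with an observation. Suppose that $(V_s)$ is $Cd_j$-admissible with $\operatorname{dom}V_s\subset D_s$, that $d_H(E_s,E_t)\le Cd_j(s,t)$, and that each $u'\in V'_s(x)$ decomposes as in (8). For $\nu\in N_{E_s}(x)$ and $y\in E_t$,

$$\langle\nu,y-x\rangle\le|\nu|\operatorname{dist}(y,E_s)\le C|\nu|\,d_j(s,t).$$

Hence, for $(x,u')\in V'_s$ and $(y,v')\in V'_t$,

$$\langle u'-v',x-y\rangle\ge-\sigma(x)|x-y|-C(\sigma(x)+\sigma(y)+|u'|+|v'|)\,d_j(s,t).$$

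By (iii), $(V'_s)$ is $Cd_{j+1}$-admissible, with a larger $C$.

We apply this first to $V_s=A_s|_{D_s}$ and $E_s=D_s$. If $u'=u+\nu$, then (ii) gives $|\nu|^2\le(|u'|+\sigma(x))|\nu|$, so (8) holds. Thus $(A_s+N_{D_s})$ is $Cd_1$-admissible.

We then apply Lemma 3.3 and the observation $n$ times. The result is a $Cd_{n+1}$-admissible family whose domains are singletons $\{z(s)\}$, and (10) for this family is the required Lipschitz estimate. The point $z(s)$ is a zero of the last operator. Going back through the $n+1$ decompositions (8), starting from $u'=0$, we reach $u\in A_s(z(s))$ with $|u|\le C\sigma(z(s))$. □

For a positive, nondecreasing and locally Lipschitz function $\omega$ on $[0,\infty)$, put $d^\omega(p,q)=\big|\omega(|p|)p-\omega(|q|)q\big|$. Then

$$d^\omega(p,q)\ge\tfrac12\,\omega(\max\{|p|,|q|\})\,|p-q|. \tag{13}$$

This follows from the identity $2\langle ap-bq,p-q\rangle=(a+b)|p-q|^2+(a-b)(|p|^2-|q|^2)$, with $a=\omega(|p|)$ and $b=\omega(|q|)$.

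**Corollary 3.5.** *Let $T$ be a $\sigma$-premonotone cusco, with $\sigma$ continuous and positive. There is a locally Lipschitz map $J:\mathbb R^n\to\mathbb R^n$ such that*

$$\operatorname{dist}\big(p,(I+T)(J(p))\big)\le C\sigma(J(p))\qquad\forall p\in\mathbb R^n.$$

**Proof.** Take $P=\mathbb R^n$, $A_p=I+T-p$, and $D_p$ as in Lemma 2.1(ii), so that assumption (ii) of Theorem 3.4 holds. By (6), assumption (i) holds as soon as

$$d_0(p,q)\ge|p-q|\max\Big\{1,\frac{|p-q|}{4\min_{D_p}\sigma}\Big\}.$$

On bounded sets, $\sigma$ and $1/\sigma$ are bounded, and each $d^\omega$ is at most a multiple of the Euclidean distance. By (13), we can therefore choose $\omega_0,\dots,\omega_{n+1}$ successively so that the metrics $d_j=d^{\omega_j}$ satisfy all the assumptions. The conclusion follows from Theorem 3.4. □

## 4. The structure of maximal ε-premonotone operators

For constant $\sigma$ we can improve Corollary 3.5 considerably. We smooth the resolvent, and then use Theorem 3.4 to remove the large residual by a correction with a small Lipschitz constant.

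**Proposition 4.1.** *Let $T$ be maximal $\varepsilon$-premonotone or an $\varepsilon$-premonotone cusco, and let $0<\delta\le1$. There is $J:\mathbb R^n\to\operatorname{dom}T$ such that $2J-I$ is $(1+C\delta)$-Lipschitz and*

$$p\in(I+T)(J(p))+C\delta^{-3}\varepsilon\,\mathbb B\qquad\forall p\in\mathbb R^n. \tag{14}$$

**Proof.** Assume first that $T$ is a cusco. Dilating its graph by the factor $\delta/\varepsilon$, we may suppose that $\varepsilon=\delta$. Let $G=I+T$. By Lemma 2.1 and (5), the operator $G^{-1}$ has nonempty compact values. Its graph is closed, so it has a Borel selection $j$. By (4) and (5), $|j(p)-j(q)|\le|p-q|+\delta$, and $N=2j-I$ satisfies

$$|N(p)-N(q)|^2\le|p-q|^2+4\delta|j(p)-j(q)|\le(|p-q|+2\delta)^2.$$

Fix a smooth even probability density $\kappa$ supported in $\mathbb B$, and let $\varphi=j*\kappa$. The oscillation of $j$ on unit balls is at most $3$, so the first and second derivatives of $\varphi$ are bounded by $C$.

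For a unit vector $e$, the function $f=\langle N,e\rangle$ differs by at most $2\delta$ from the $1$-Lipschitz function $p\mapsto\inf_q\{f(q)+|p-q|\}$. Hence $f*\kappa$ is $(1+C\delta)$-Lipschitz. Since $e$ is arbitrary, so is $N*\kappa=2\varphi-I$.

We verify the assumptions of Theorem 3.4 for

$$P=\mathbb R^n,\qquad D_p=\delta^2\mathbb B,\qquad A_p(\xi)=\delta^2\big(G(\varphi(p)+\xi)-p\big),$$

with $\sigma\equiv3$ and $d_0(p,q)=C\delta|p-q|$.

Let $\xi\in D_p$, $x=\varphi(p)+\xi$, $g\in G(x)$ and $u=\delta^2(g-p)$. If $|q'-p|\le2$, then (4) gives

$$\langle g-p,x-j(q')\rangle\ge|x-j(q')|^2-3|x-j(q')|\ge-3.$$

Integrating against $\kappa(q-q')\,dq'$, we obtain

$$\langle u,\varphi(q)-\varphi(p)\rangle\le3\delta^2+\langle u,\xi\rangle\qquad\text{whenever }|q-p|\le1. \tag{15}$$

For $q=p$ and $|\xi|=\delta^2$, this reads $\langle u,\xi\rangle\ge-3|\xi|$, which is assumption (ii).

Next we argue as in Glaeser's inequality for nonnegative functions. The right hand side of (15) is at most $\delta^2(3+|u|)$. Taking $q=p+\delta e$ for all unit vectors $e$, and using Taylor's formula, we get $|D\varphi(p)^\top u|\le C\delta(1+|u|)$. A second use of Taylor's formula yields

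$$|\langle u,\varphi(q)-\varphi(p)\rangle|\le C(1+|u|)\,\delta|p-q|\qquad\text{whenever }|q-p|\le\delta. \tag{16}$$

Now let $\eta\in D_q$, $v\in A_q(\eta)$ and $y=\varphi(q)+\eta$. If $|p-q|\le\delta$, then by (4),

$$\langle u-v,x-y\rangle\ge-\delta^2(\delta+|p-q|)|x-y|\ge-2|\xi-\eta|-C\delta|p-q|.$$

Subtracting $\langle u-v,\varphi(p)-\varphi(q)\rangle$, and using (16) for both $u$ and $v$, we get

$$\langle u-v,\xi-\eta\rangle\ge-2|\xi-\eta|-C(1+|u|+|v|)\,\delta|p-q|.$$

This inequality also holds if $|p-q|>\delta$, because then $|\xi-\eta|\le2\delta^2\le2\delta|p-q|$. Thus assumption (i) holds.

Theorem 3.4 provides a $C\delta$-Lipschitz map $z$ with $\operatorname{dist}(0,A_p(z(p)))\le C$. For $J=\varphi+z$, the map $2J-I$ is $(1+C\delta)$-Lipschitz, and $\operatorname{dist}(p,G(J(p)))\le C\delta^{-2}=C\delta^{-3}\varepsilon$.

Finally, let $T$ be maximal $\varepsilon$-premonotone, and let $J_R$ be the map just constructed for the cusco $T_R$ of Lemma 2.2. A fixed point of the graph of $T$ belongs to $T_R$ for all large $R$, so (5) and (14) show that $J_R(0)$ stays bounded as $R\to\infty$. By the Arzelà–Ascoli Theorem, $J_{R_k}$ converges locally uniformly to a map $J$ for some $R_k\to\infty$. The Lipschitz bound passes to the limit, and so does (14), by Lemma 2.2. □

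**Theorem 4.2.** *Let $T$ be maximal $\varepsilon$-premonotone or an $\varepsilon$-premonotone cusco on $\mathbb R^n$, and let $\theta\in(0,1)$. There is a maximal $\theta$-semimonotone operator $S$ such that $I+S$ is onto, $\operatorname{dom}S=\operatorname{dom}T$, and*

$$d_H(S(x),T(x))\le C\theta^{-3}\varepsilon\qquad\forall x\in\operatorname{dom}T.$$

**Proof.** Expanding squares shows that (2) is equivalent to

$$|(x-u)-(y-v)|\le\sqrt{\frac{1+\theta}{1-\theta}}\;|(x+u)-(y+v)|. \tag{17}$$

The square root is at least $1+\theta$. Apply Proposition 4.1 with $\delta=c\theta$, so that $2J-I$ is $(1+\theta)$-Lipschitz, and let $r=C\theta^{-3}\varepsilon$ be the radius in (14). Define

$$S=\{(J(p),\,p-J(p)):p\in\mathbb R^n\}.$$

Then $S$ satisfies (17), and $I+S$ is onto. By (17), a point $(x,u)$ of a $\theta$-semimonotone operator is determined by $x+u$. Hence $S$ is maximal. By (14), $S(x)\subset T(x)+r\mathbb B$ for all $x$.

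For the reverse estimate, take $(x,u)\in T$ and put $p_0=x+u$. By (4) and (14),

$$\langle p-p_0,J(p)-x\rangle\ge-(r+\varepsilon)\,|J(p)-x|\qquad\forall p\in\mathbb R^n. \tag{18}$$

Apply Lemma 2.1(i) to the map $J-x$ on the ball $p_0+(r+2\varepsilon)\mathbb B$. We obtain $p$ in this ball and $\tau\ge0$ with $J(p)-x=-\tau(p-p_0)$, where $\tau=0$ unless $|p-p_0|=r+2\varepsilon$. In the latter case (18) also forces $\tau=0$. Thus $J(p)=x$, so that $p-x\in S(x)$ and $|(p-x)-u|\le r+2\varepsilon$. □

We obtain the following corrected form of the conjecture in [10], for constant $\sigma$.

**Corollary 4.3.** *For each $\theta\in(0,1)$, every $\varepsilon$-premonotone operator on $\mathbb R^n$ has a $C\theta^{-3}\varepsilon$-premonotone extension which contains a maximal $\theta$-semimonotone operator.*

**Proof.** Let $T$ be a maximal $\varepsilon$-premonotone extension, and let $r$ be the bound in Theorem 4.2. The operator $x\mapsto T(x)+r\mathbb B$ is $(\varepsilon+2r)$-premonotone and contains $S$. □

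## 5. Premonotone maps and homeomorphisms

In this section we show that the homeomorphism assertion of Minty's Theorem is stable, with an error which does not depend on the modulus of continuity of the map.

A continuous map $f:X\to Y$ of metric spaces is an *$\eta$-equivalence* if there are a continuous $g:Y\to X$ and homotopies $fg\simeq I_Y$ and $gf\simeq I_X$ such that the tracks of the first one, and the images under $f$ of the tracks of the second one, have diameter less than $\eta$. We use two known results.

**(A)** *For every $\alpha>0$ there is $\eta>0$ such that each $\eta$-equivalence of the sphere $\mathbb S^n$ to itself is uniformly within $\alpha$ of a homeomorphism.*

This is the $\alpha$-approximation theorem, due to Chapman and Ferry [3] for $n\ge5$, to Ferry and Weinberger [7] for $n=4$, and to Jakobsche for $n=2,3$. See [13, Theorem 4.7] for the statement in all dimensions.

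**(B)** *Let $K\subset U\subset\mathbb R^n$, with $K$ compact and $U$ open. For every $\gamma>0$ there is $\beta>0$ such that each embedding $U\to\mathbb R^n$ within $\beta$ of the inclusion coincides on $K$ with a homeomorphism of $\mathbb R^n$ which is within $\gamma$ of the identity.*

This is a form of the Edwards–Kirby deformation theorem [5]; see also [12, Lemma 4.7].

We need a uniform version of (A) on $\mathbb R^n$. It follows by a standard gluing argument (cf. [12, Theorem 4.6]), which we include.

**Lemma 5.1.** *There is $\eta=\eta(n)>0$ such that every proper $\eta$-equivalence $G:\mathbb R^n\to\mathbb R^n$ is uniformly within $1$ of a homeomorphism.*

**Proof.** Here $o(1)$ denotes quantities which depend only on $n$ and $\eta$ and tend to $0$ with $\eta$. Let $Q(a,r)=a+(-r,r)^n$.

The bound on the tracks implies that the homotopy inverse of $G$ and both homotopies are proper. So they extend, together with $G$, to $\mathbb S^n=\mathbb R^n\cup\{\infty\}$. For $a\in\mathbb Z^n$, the chordal metric centered at $a$ is at most twice the Euclidean one, so $G$ is a $2\eta$-equivalence for it. By (A), there is a homeomorphism $h_a$ of $\mathbb S^n$ such that

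$$|h_a(x)-G(x)|\le o(1)\quad\text{whenever }G(x)\text{ or }h_a(x)\text{ lies in }Q(a,5). \tag{19}$$

Let $Z_1,\dots,Z_m$ be the residue classes of $\mathbb Z^n$ modulo $10$, and let $r_k=2-k/m$. Let $U_k(r)$ be the union of the cubes $Q(a,r)$ with $a\in Z_1\cup\dots\cup Z_k$. We construct by induction embeddings $g_k:U_k(r_k)\to\mathbb R^n$ with $|G(g_k(p))-p|\le o(1)$. For $k=0$ the domain is empty.

Given $g_k$, put $U=U_k(r_k)$ and $U'=U_k(r_{k+1})$, and take $a\in Z_{k+1}$. By (19), $h_ag_k$ is an embedding of $U\cap Q(a,4)$ into $\mathbb R^n$ within $o(1)$ of the inclusion. By (B), it coincides on $\overline{U'}\cap\overline{Q(a,3)}$ with a homeomorphism $\psi_a$ within $o(1)$ of the identity. The estimate is uniform in $a$, because the sets involved for different $a\in Z_{k+1}$ are translates of each other.

Define $g_{k+1}=g_k$ on $U'$, and $g_{k+1}=h_a^{-1}\psi_a$ on $Q(a,r_{k+1})$ for $a\in Z_{k+1}$. These definitions agree on overlaps, and (19) gives $|G(g_{k+1}(p))-p|\le o(1)$. If $g_{k+1}(p)=g_{k+1}(q)$ and $\eta$ is small, then $|p-q|<1$. Hence either both points lie in $U'$, or both lie in one cube $Q(a,3)$ with $a\in Z_{k+1}$, where $g_{k+1}$ agrees with $h_a^{-1}\psi_a$. In both cases $p=q$. By invariance of domain, $g_{k+1}$ is an open embedding.

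The map $g_m$ is defined on $\mathbb R^n$, and it is proper because $Gg_m$ is. Its image is thus open and closed, so $g_m$ is a homeomorphism. Finally, $|G-g_m^{-1}|\le o(1)$. □

**Theorem 5.2.** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and $\varepsilon$-premonotone, and let $\lambda>0$. There is a homeomorphism $h$ of $\mathbb R^n$ such that*

$$|F(x)+\lambda x-h(x)|\le C\varepsilon\qquad\forall x\in\mathbb R^n.$$

**Proof.** Replacing $F$ by $F(\cdot/\lambda)$, we may assume that $\lambda=1$. By (5), $G=I+F$ is proper. It suffices to show that $G$ is a $C\varepsilon$-equivalence, since Lemma 5.1 then applies after rescaling the target.

Proposition 4.1 with $\delta=1$ gives a continuous $J$ with $|G(J(p))-p|\le r=C\varepsilon$. The linear homotopy joins $GJ$ to the identity. We obtain the other homotopy from Theorem 3.4, with $P=\mathbb R^n\times[0,1]$ and $\sigma\equiv3(r+\varepsilon)$. For $s=(y,t)$, put

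$$p_s=G(y),\quad y'=J(p_s),\quad a_s=(1-t)y+ty',\quad b_s=t(1-t)|y-y'|,$$

and let $A_s=G-p_s$ and $D_s=a_s+b_s\mathbb B$.

Take $x\in D_s$ and $u=A_s(x)$. Since $A_s(y)=0$ and $|A_s(y')|\le r$, (4) gives

$$\langle u,x-a_s\rangle\ge-(r+\varepsilon)\big((1-t)|x-y|+t|x-y'|\big)\ge-3(r+\varepsilon)b_s.$$

This is assumption (ii) when $b_s>0$. When $b_s=0$, we have $x\in\{y,y'\}$ and $|u|\le r$, so (ii) holds again. By (6) and (13), assumption (i) holds for

$$d_0(s,s')=|a_s-a_{s'}|+|b_s-b_{s'}|+d^\omega(p_s,p_{s'}),\qquad\omega(\tau)=1+\tau/\sigma.$$

This pseudometric is continuous on $P\times P$, so the map $z$ given by Theorem 3.4 is continuous. It satisfies $z(y,0)=y$, $z(y,1)=J(G(y))$ and $|G(z(y,t))-G(y)|\le C\varepsilon$. Thus $G$ is a $C\varepsilon$-equivalence. □

## 6. An example

We close by showing that both terms in the right hand side of (2) are needed. For $a,b\ge0$, consider the condition

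$$\langle u-v,x-y\rangle\ge-a|x-y|^2-b|u-v|^2\qquad\forall(x,u),(y,v)\in S. \tag{20}$$

**Proposition 6.1.** *Let $n\ge2$ and $K\ge4$. There is a maximal $1$-premonotone operator $T$ with bounded range and the following property: if $S$ satisfies (20) and $\emptyset\ne S(x)\subset T(x)+(K/4)\mathbb B$ for all $x\in\operatorname{dom}T$, then $\sqrt{ab}>1/(34K)$.*

**Proof.** Let $\gamma=1/(2K)$, and fix an even integer $N\ge4K$. Take a $\gamma$-Lipschitz function $f:\mathbb R\to\mathbb R$ whose graph contains, for each rational $h>0$, a zigzag of $N$ consecutive segments of width $h$ with alternating slopes $\pm\gamma$. It suffices to place these zigzags over disjoint intervals. Outside $\Gamma=\{x:x_2=f(x_1)\}$, define

$$T_0(x)=K\operatorname{sign}(x_2-f(x_1))\,e_2.$$

If $x$ is above $\Gamma$ and $y$ is below it, then $2K(x_2-y_2)\ge-|x_1-y_1|$. Hence $T_0$ is $1$-premonotone. Let $T$ be a maximal $1$-premonotone extension of it. Testing (1) against points of $T_0$ near $x$ shows that $T(x)\subset(K+1)\mathbb B$ for all $x$, and that $T(x)\subset T_0(x)+\mathbb B$ for $x\notin\Gamma$. Thus $S(x)\subset T_0(x)+(K/2)\mathbb B$ outside $\Gamma$.

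Let $y^0,\dots,y^N$ be the vertices of the zigzag of width $h$ in the $(x_1,x_2)$-plane. Let $v^k$ be a limit of values of $S$ at points approaching $y^k$, from below $\Gamma$ if $y^k$ is an upper vertex, and from above otherwise. The pairs $(y^k,v^k)$ satisfy the inequality in (20). The second coordinates of consecutive $v^k$ differ by at least $K$, in the direction opposite to those of the $y^k$. Therefore

$$\langle v^{k+1}-v^k,y^{k+1}-y^k\rangle\le h\left(v_1^{k+1}-v_1^k-\tfrac12\right).$$

Since $|v^k_1|\le K/2$ and $N\ge4K$, some $k$ has $v^{k+1}_1-v^k_1\le1/4$. Also, $|y^{k+1}-y^k|^2\le2h^2$ and $|v^{k+1}-v^k|\le3K$. So (20) gives

$$\tfrac14\le2ah+9bK^2/h.$$

Taking the infimum over rational $h>0$, we get $1/4\le2K\sqrt{18ab}$, and the result follows. □

A maximal monotone operator with bounded range has domain $\mathbb R^n$. The case $a=b=0$ therefore shows that $T$ contains no maximal monotone operator, so the conjecture of [10] fails for $n\ge2$.

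On the other hand, applying Theorem 4.2 to $T(\lambda\,\cdot)$ yields approximants satisfying (20) with $a=\theta/(2\lambda)$ and $b=\theta\lambda/2$, for any $\lambda>0$. Thus, for $n\ge2$, all maximal $1$-premonotone operators lie within a common finite distance of the class (20), in the sense of (3), if and only if $a>0$ and $b>0$.

Finally, taking $a=b=\theta/2$ and $K=1/(17\theta)$ shows that, for $n\ge2$ and $\theta\le1/68$, the factor $C\theta^{-3}$ in Theorem 4.2 cannot be replaced by $1/(68\theta)$. We have not determined the optimal exponent of $1/\theta$, which lies between $1$ and $3$, nor whether the constants in Theorems 4.2 and 5.2 must depend on $n$.
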